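# On the attractors of estimation of distribution algorithms that are not local optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factorization used by an estimation of distribution algorithm (EDA) induces a neighborhood system, whose local optima are usually taken to be the only solutions that can trap the search. We ask when this is true for EDAs with infinite populations, tournament selection and a fixed Bayesian network, applied to injective functions on $\{0,1\}^n$. The local optima are exactly the asymptotically stable solutions, but unstable solutions can also attract open sets of initial vectors. For the second best solution we give a necessary and sufficient condition. If it is a neighbor of the optimum, it can attract the algorithm for some function exactly when the *width* of the set of variables in which they differ exceeds the tournament size. In a chordal network, the width is the number of maximal cliques that the set meets. For chordal networks and superlinearly convergent runs, we also determine the neighborhood that holds at every rank. On $w$-trees, with $w$ and the tournament size fixed, almost every function has at least $2^n/\mathrm{poly}(n)$ attractors. Finally, for two-tournament selection and large $n$, we give a function that the univariate EDA solves from almost all of the simplex. A star-shaped model fails on it from almost all of the simplex, although its neighborhood system has no local optimum other than the global one.

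**Keywords:** Estimation of distribution algorithms, Factorizations, Neighborhood systems, Basins of attraction, Tournament selection

## 1. Introduction

Estimation of distribution algorithms (EDAs) [1] search by repeatedly fitting a probabilistic model to selected solutions. With an infinite population, an EDA becomes a deterministic dynamical system, and a basic question is which solutions can be its limits. For univariate models, the stable solutions have been related to the local optima of the Hamming neighborhood [2,3]. Zhang [3] showed that a multivariate factorization can destabilize some of them. Global convergence has been proved for exact models under several selection schemes [4,5]. A survey is given in [6].

Echegoyen, Santana, Mendiburu and Lozano [7] associated a neighborhood system with a chordal factorization. From the stability analysis of [3], they deduced that an EDA with tournament selection cannot converge to a solution which is not a local optimum of this system [7, Corollary 2]. Their simulations with three variables contain an anomaly: some runs of the chain model end at the second best solution, although it is not a local optimum. They attribute this to limited machine precision [7, Section 8.2.1].

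The current work asks whether that anomaly can occur in exact arithmetic, and for which factorizations. Instability does not decide the matter, because an unstable point can attract a set of positive measure. This is the notion of attractor due to Milnor [8], and unstable attractors are known in other dynamical systems [9]. We are not aware of an earlier study of them for these EDAs.

Our contributions are as follows.

Firstly, we extend the neighborhood system to every Bayesian network and introduce the width of a move. A second best solution which is a neighbor of the optimum attracts the algorithm, for some function, if and only if the width of the move exceeds the tournament size (Theorem 2). For three variables and two-tournament selection this never happens, so the diagnosis of [7] is correct. For four variables it happens on an open set, so Corollary 2 of [7] is false in general.

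Secondly, we treat solutions of any rank. For tournaments of size at least two, the limit of a superlinearly convergent run is better than all its neighbors of width at most two. In a chordal network, no other move has this guarantee, however large the tournament is (Theorem 3).

Thirdly, we show that these attractors can be numerous and can dominate the dynamics. On $w$-trees with fixed $w\ge2$, they outnumber the local optima of a typical function exponentially (Theorem 4). On large stars with two-tournament selection, one of them can attract the uniform distribution and almost the whole simplex, on a function that the univariate EDA solves (Theorem 5).

The rest of the paper is organized as follows. Section 2 describes the algorithm. Section 3 introduces the neighborhood system and the width. Section 4 gives necessary conditions for convergence, and Section 5 shows that they are sharp. Section 6 studies the number and the size of the basins. Section 7 draws the conclusions.

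## 2. Background

### 2.1. Optimization problems and factorizations

We maximize an injective function on $\{0,1\}^n$ and identify it with its ranking of the solutions. Let $G$ be a directed acyclic graph on $\{1,\dots,n\}$ whose arcs go from smaller to larger indices. Let $Pa_i$ be the parent set of $i$, and call $F_i=Pa_i\cup\{i\}$ its *family*. For a positive distribution $q$, the approximation step is

$$\mathcal M(q)(y)=\prod_{i=1}^n q(y_i\mid y_{Pa_i})=\prod_{i=1}^n\frac{q(y_{F_i})}{q(y_{Pa_i})}. \tag{1}$$

The distributions $q$ and $\mathcal M(q)$ have the same conditional probabilities $q(y_i\mid y_{Pa_i})$. A positive $p$ with $p=\mathcal M(p)$ is called *fitted*.

The network is *chordal* if every parent set is a clique. In that case $\mathcal M$ preserves the marginal of every family, and (1) is the junction tree factorization [10]

$$\mathcal M(q)(y)=\prod_{C}q(y_C)\Big/\prod_S q(y_S), \tag{2}$$

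where $C$ ranges over the maximal cliques and $S$ over the separators.

### 2.2. EDAs with infinite populations

Let $R(y)$ be the probability, under $p$, of the solutions worse than $y$. For a real number $k>1$, the selected distribution is

$$p^s(y)=(R(y)+p(y))^k-R(y)^k .$$

For integer $k$ this is $k$-tournament selection. The simulations of [7] use $k=2$. Since $p^s(E)$ is the integral of $ku^{k-1}$ over a subset of $[0,1]$ of length $p(E)$, we have

$$p(E)^k\le p^s(E)\le k\,p(E),\qquad p^s(y)\ge kR(y)^{k-1}p(y). \tag{3}$$

The first inequality is an equality when $E$ consists of the $|E|$ worst solutions. We use these facts throughout.

A *run* is a sequence $p_{t+1}=\mathcal M(p_t^s)$ with $p_0$ positive. Thus $p_t$ is fitted for $t\ge1$. A prime denotes the next generation. For a solution $x$, we write

$$\mu_t=1-p_t(x),\qquad s_t=1-p_t^s(x).$$

The run *converges to $x$* if $\mu_t\to0$. It converges *superlinearly* if, in addition, $\mu_{t+1}/\mu_t\to0$.

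**Definition 1.** A solution $x$ is an *attractor* if all the runs from some nonempty open subset of the simplex converge to $x$. It is *asymptotically stable* if the runs that start close enough to the point mass at $x$ remain in any prescribed neighborhood of it and converge to $x$.

The map $p\mapsto p'$ is continuous on positive vectors and takes fitted values. To show that $x$ is an attractor, it is therefore enough to find a relatively open set of fitted distributions whose runs converge to $x$ and which contains some $p'$. Its preimage is the required open set.

## 3. Factorizations and neighborhood systems

**Definition 2.** Let $x\ne z$ differ exactly on the set of variables $\Delta$.

- A *source* of $\Delta$ is a node of $\Delta$ with no parent in $\Delta$. We denote the number of sources by $\sigma(x,z)$, and call $x$ and $z$ *neighbors* if $\sigma(x,z)=1$.
- The *width* $\kappa(x,z)$ is the largest number of families that meet $\Delta$ and are pairwise incomparable under inclusion.

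A *local optimum* is a solution that is better than all its neighbors. The global optimum counts as one.

Observe that $\sigma$ is the number of families that meet $\Delta$ minus the number of parent sets that meet $\Delta$. For a chordal network, the cancellations that turn (1) into (2) turn $\sigma$ into the distance $D_p$ of [7, Eq. (19)]. Two solutions are then neighbors exactly when $\Delta$ is connected. Indeed, a shortest path in $\Delta$ between two sources would contain a node with two nonadjacent parents.

In a chordal network, *$\kappa$ is the number of maximal cliques that meet $\Delta$*. This is because every maximal clique is the family of its last node, every family lies in a maximal clique, and the families contained in one clique are nested.

The two parameters bound the probability that the model assigns to $z$ when the population is concentrated on $x$.

**Lemma 1.** *Let $q$ be positive and $s=1-q(x)$. For $z\neq x$, with $\sigma=\sigma(x,z)$ and $\kappa=\kappa(x,z)$,*

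$$(1-s)^n\,q(z)^\kappa s^{\sigma-\kappa}\le \mathcal M(q)(z)\le s^\sigma. \tag{4}$$

*Moreover,*

$$s/n\le 1-\mathcal M(q)(x)\le ns. \tag{5}$$

**Proof.** Put $\theta_i=1-q(x_i\mid x_{Pa_i})$, so that $\theta_i\le s$. Each source $i$ contributes the factor $\theta_i$ to $\mathcal M(q)(z)$, which gives the upper bound in (4).

The upper bound in (5) follows from $\mathcal M(q)(x)=\prod_i(1-\theta_i)$. Classifying the solutions by the first position in which they differ from $x$ gives $s\le\sum_i\theta_i$. Each $\theta_i$ is at most $1-\mathcal M(q)(x)$, so the lower bound in (5) follows.

For the lower bound in (4), a family disjoint from $\Delta$ contributes at least $1-s$. By Dilworth's theorem [11], the families that meet $\Delta$ can be partitioned into $\kappa$ chains. If $F_i\subsetneq F_j$, then $i<j$, so $F_i\subseteq Pa_j$ and $q(z_{F_i})\ge q(z_{Pa_j})$. Hence the product of the factors along a chain starting at $F_i$ is at least $q(z)/q(z_{Pa_i})$.

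The family of a source is minimal among those meeting $\Delta$, so exactly $\sigma$ chains start at sources. For these, we bound the denominator by $1$. For the other $\kappa-\sigma$ chains, $Pa_i$ meets $\Delta$, and the denominator is at most $s$. ∎

The next result extends the stability picture of [3,7] to every Bayesian network.

**Proposition 1.** *A solution is asymptotically stable if and only if it is a local optimum.*

**Proof.** Let $x$ be a local optimum. If $p$ is fitted, (4) shows that every better solution has probability at most $\mu^2$. By (3) and (5), $\mu'\le n(\mu^k+k2^n\mu^2)$. Since also $\mu_1\le nk\mu_0$, the solution is asymptotically stable.

Conversely, let $z$ be a better neighbor. Let $q$ give probability $\gamma\in(0,1)$ to $z$ and $1-\gamma$ to $x$. As positive distributions tend to $q$, the factors of $z$ and $x$ at the unique source tend to $\gamma$ and $1-\gamma$, and all their other factors tend to $1$. So their images under $\mathcal M$ also tend to $q$. Runs that start near $q$ therefore follow the iteration $\gamma\mapsto1-(1-\gamma)^k$ for as long as we wish. This iteration tends to $1$, however small $\gamma$ is. ∎

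For the V-structure $1\to3\leftarrow2$, the solutions $000$ and $110$ are not neighbors. If they are the two best solutions, both are asymptotically stable. So this model does not guarantee convergence to the optimum, contrary to what the simulations of [7] suggested.

## 4. Necessary conditions for convergence

In this section we fix a run that converges to $x$, so that $s_t\to0$. Constants may depend on $n$ and $k$.

Let $z$ be a better neighbor of $x$, with width $\kappa$, and put $\rho_t=p_t^s(z)/s_t$. Fix $g$ with $1<g<k$. By (4), $p_{t+1}(z)\ge(1-s_t)^ns_t\rho_t^\kappa$. By (3), selection multiplies this probability by at least $k(1-\mu_{t+1})^{k-1}$. Hence, for all large $t$,

$$p_{t+1}^s(z)\ge g\,s_t\rho_t^{\kappa}. \tag{6}$$

**Lemma 2.** *Let $\lambda=k$ if all the solutions better than $x$ are its neighbors, and $\lambda=\min\{k,2\}$ otherwise. One of the following holds for all large $t$, with a positive constant $C$ or $c$:*

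$$\text{(i)}\ \ s_{t+1}\le Cs_t^\lambda,\qquad\qquad\text{(ii)}\ \ s_{t+1}\ge cs_t .$$

*If $x$ has at most one better neighbor, then (i) holds.*

**Proof.** Let $B$ be the set of better neighbors. The solutions worse than $x$ have selected probability at most $\mu_{t+1}^k\le(ns_t)^k$ at time $t+1$. By (4), each better solution outside $B$ has selected probability at most $ks_t^2$. Thus

$$s_{t+1}\le p^s_{t+1}(B)+C_0s_t^\lambda. \tag{7}$$

Call $t$ *heavy* if $p_t^s(B)\ge s_t/2$. If no large $t$ is heavy, (7) gives (i).

If $t$ is large and heavy, some $z\in B$ has $\rho_t\ge2^{-n-1}$. Then (6) gives $s_{t+1}\ge p^s_{t+1}(B)\ge cs_t$, and (7) gives

$$p^s_{t+1}(B)/s_{t+1}\ge1-C_0s_t^{\lambda-1}/c .$$

So $t+1$ is heavy as well. By induction (ii) holds, and $p_t^s(B)/s_t\to1$. If $B=\{z\}$, this means $\rho_t\to1$. Then (6) gives $s_{t+1}>s_t$ for all large $t$, which contradicts $s_t\to0$. ∎

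By (5), alternative (i) holds exactly when the convergence is superlinear.

**Theorem 1.** *Suppose that a run converges to $x$, and that $z$ is a better neighbor of $x$ with width $\kappa$.*

*(a) We have $\kappa\ge2$ and $\sum_t\kappa^{-t}\log(1/\mu_t)<\infty$.*

*(b) If the convergence is superlinear, then $\kappa>\min\{k,2\}$.*

*(c) If $x$ is the second best solution, then $\kappa>k$.*

**Proof.** Put $u_t=-\log s_t$ and $v_t=-\log p_t^s(z)$, both nonnegative. For $t\ge t_0$, inequality (6) reads

$$v_{t+1}\le\kappa v_t-(\kappa-1)u_t-\log g .$$

If $\kappa=1$, then $v_t\to-\infty$, which is impossible. Otherwise, we divide by $\kappa^{t+1}$ and sum, obtaining

$$(\kappa-1)\sum_{t\ge t_0}\kappa^{-t-1}u_t\le\kappa^{-t_0}v_{t_0}.$$

Together with (5), this proves (a).

In cases (b) and (c), alternative (i) of Lemma 2 holds, with $\lambda\geq\min\{k,2\}$ and $\lambda=k$ respectively. Thus $u_{t+1}\ge\lambda u_t-\log C$. Since $u_t\to\infty$, it follows that $u_t\ge c'\lambda^t$ for some $c'>0$ and all large $t$. The series above can then converge only if $\kappa>\lambda$. ∎

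Informally, selection raises the probability of the losing solutions to the power $k$. The approximation step can raise the share of $z$ to the power $\kappa$. The next section shows that the larger exponent can prevail.

## 5. Attractors that are not local optima

### 5.1. The second best solution

**Theorem 2.** *Let $G$ be any Bayesian network, let $k>1$, and let $x\ne z$. The following are equivalent.*

*(i) For some ranking with $z$ first and $x$ second, some run converges to $x$.*

*(ii) For some ranking with $z$ first and $x$ second, $x$ is an attractor.*

*(iii) Either $\sigma(x,z)\ge2$ or $\kappa(x,z)>k$.*

*If $\sigma(x,z)=1$ and $\kappa(x,z)>k$, the ranking in (ii) can be chosen so that $z$ is its only local optimum.*

**Proof.** Clearly (ii) implies (i), and (i) implies (iii) by Theorem 1(c). If $\sigma\ge2$, then (ii) follows from Proposition 1. So assume that $\sigma=1$ and $h:=\kappa>k$. By complementing variables, we may take $x=\mathbf 0$.

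*The ranking.* Choose $i_1<\dots<i_h$ whose families meet $\Delta$ and are pairwise incomparable. Define

$$P_j=\{y: y_{F_{i_j}}=z_{F_{i_j}}\},\qquad Q_j=\{y: y_{Pa_{i_j}}=z_{Pa_{i_j}}\}.$$

Let $Y$ be the complement of $P_1\cup\dots\cup P_h$. Then $\mathbf 0\in Y$. Each $Q_j$ also meets $Y$: by incomparability, the solution that agrees with $z$ exactly on $Pa_{i_j}$ lies in $Y$.

Put $H_j=P_j\setminus(P_1\cup\dots\cup P_{j-1}\cup\{z\})$. From best to worst, we rank

$$z,\quad Y,\quad H_h,\ \dots,\ H_1 .$$

The set $Y$ is ordered lexicographically, with $0$ preferred at the first differing position. Each $H_j$ is ordered arbitrarily.

*A trapping region.* Choose constants $L\ge1\geq\ell>0$, $K>nk$ and $\bar\mu\in(0,1)$ such that

$$L^{k-1}\ge2,\qquad (k+h^k)\ell^{k-1}\le1,\qquad (h-k)K\ge khn,\qquad n\bar\mu^{k-1}\le\tfrac12 .$$

Put $K_j=K+(h-j)n$. Let $V(\varepsilon)$ be the set of fitted $p$ satisfying

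- (V1) $p(y_i\mid y_{Pa_i})>L\varepsilon$ for all $y\in Y$ and all $i$;
- (V2) $\delta_j:=p(P_j\mid Q_j)<\ell\varepsilon^{K_j}$ for all $j$;
- (V3) $\mu<\bar\mu$.

This set is relatively open, and it is nonempty for small $\varepsilon$. To see this, take the $\delta_j$ very small, and in every other parent configuration give the value $1$ probability $\bar\mu/(2n)$.

We claim that, for small $\varepsilon$, $p\in V(\varepsilon)$ implies $p'\in V(\varepsilon^k)$. By (V1), every $y\in Y$ has $p(y)\ge\varepsilon^n$, and so $p(Q_j)\ge\varepsilon^n$. By (V2), $p(z)\le\prod_j\delta_j\le\ell^h\varepsilon^{hK}$.

*Condition (V2).* For $l\le j$ we have $p(P_l)<\ell\varepsilon^{K_j}p(Q_j)$. For $l<j$, this uses $K_l\ge K_j+n$. The set $H_1\cup\dots\cup H_j$ is at the bottom of the ranking and contains $P_j\setminus\{z\}$. Hence

$$\delta_j'=\frac{p^s(P_j)}{p^s(Q_j)}\le\frac{kp(z)+p(H_1\cup\dots\cup H_j)^k}{p(Q_j)^k}<k\ell^h\varepsilon^{hK-nk}+h^k\ell^k\varepsilon^{kK_j}\le\ell\varepsilon^{kK_j}.$$

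The last step uses $hK-nk\ge kK_1\ge kK_j$.

*Condition (V1).* Let $\tilde p$ be the result of selection under the lexicographic order of the whole space. Fix $y\in Y$ and $i$, and put $\theta=p(y_i\mid y_{Pa_i})$.

Consider any assignment to the first $i-1$ variables that agrees with $y$ on $Pa_i$. Its extensions are consecutive in the lexicographic order, so they occupy an interval $[r,r+a]$ of cumulative probability. Those with $i$-th bit $y_i$ occupy a subinterval of length $\theta a$. Now

$$\int_0^{\theta a}(r+u)^{k-1}du=\theta\int_0^{a}(r+\theta u)^{k-1}du\ge\theta^k\int_0^a(r+u)^{k-1}du .$$

Since the integrand is increasing, averaging over the assignments gives $\tilde p(y_i\mid y_{Pa_i})\ge\theta^k$.

The two rankings agree on $Y$, whose complement has probability at most $h\varepsilon^K$. Therefore $p^s$ and $\tilde p$ differ by at most $kh\varepsilon^K$ at each solution. On the other hand, an event that meets $Y$ has $\tilde p$-probability at least $\varepsilon^{nk}$. Since $K>nk$, for small $\varepsilon$ we have $\frac23\tilde p(E)\le p^s(E)\le\frac43\tilde p(E)$ for all such events $E$. Thus

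$$p'(y_i\mid y_{Pa_i})\ge\theta^k/2>L\varepsilon^k .$$

*Condition (V3).* We have $\mu'\le n(\mu^k+kp(z))\le\mu/2+nk\varepsilon$, which is less than $\bar\mu$ for small $\varepsilon$.

The claim follows. Along the run, $\mu_{t+1}\le\mu_t/2+nk\varepsilon^{k^t}$, so $\mu_t\to0$. Hence $x$ is an attractor.

*Local optima.* The solution $\mathbf 0$ has the better neighbor $z$. If $y\in H_j$, flipping bit $i_j$ gives a neighbor outside $P_1\cup\dots\cup P_j$, which is better.

Finally, let $y\in Y\setminus\{\mathbf0\}$. Change its first $1$ to $0$. Then go through the later positions in order, and flip position $i_l$ whenever the current string lies in $P_l$. The result lies in $Y$ and is lexicographically better. As $y\notin P_l$, every later flip occurs at a node with an already flipped parent. So the result is a neighbor of $y$. ∎

**Corollary 1.** *For a chordal network, the following are equivalent: no run on any function converges to a second best solution that is not a local optimum; every connected component has at most $k$ maximal cliques.*

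**Proof.** Among connected sets, the width is largest for a whole component. Apply Theorem 2. ∎

For $n=3$, three families are incomparable only when there are no arcs, so neighbors always have width at most $2$. The anomalous runs of [7] are therefore numerical artifacts.

For $n=4$, take $k=2$ and the star with center $1$. The move that flips only the center has width $3$. The construction gives the ranking

$$1000,\quad 0000,\ 0001,\ \dots,\ 0111,\quad 1111,\quad\text{the remaining six solutions}.$$

Its only local optimum is $1000$, even for the Hamming neighborhood. Nevertheless, $0000$ is an attractor.

### 5.2. Solutions of any rank

Corollary 1 might suggest that a larger tournament removes these attractors. Below the second rank it does not, because another good solution can slow the convergence down to order two.

**Theorem 3.** *Let $k\ge2$, and suppose that $G$ is chordal or that $k=2$. For $x\ne z$, the following are equivalent.*

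*(i) For some ranking with $z$ better than $x$, some run converges superlinearly to $x$.*

*(ii) For some such ranking, all the runs from a nonempty open set do so.*

*(iii) Either $\sigma(x,z)\ge2$ or $\kappa(x,z)\ge3$.*

**Proof.** Clearly (ii) implies (i), and (i) implies (iii) by Theorem 1(b). If (iii) holds with $\sigma\ge2$ or $k=2$, then (ii) follows from Theorem 2 and Lemma 2.

It remains to treat a chordal network with $k>2$, where $\Delta$ is connected and meets at least three maximal cliques. Take $x=\mathbf0$, and define $P_j$, $Q_j$ and $Y$ as before from three of these cliques.

A chordal graph that is not complete has two nonadjacent nodes, each lying in only one maximal clique [12]. Let $e_1$ and $e_2$ be their unit vectors, and let $e=e_1+e_2$. Both $e_1$ and $e$ lie in $Y$. Otherwise, $\Delta$ would meet one of the three cliques in just one of these two nodes. Being connected, $\Delta$ would then consist of that node alone, and would have width one.

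Rank $z$, $e$ and $\mathbf0$ first, in this order. Then rank the rest of $Y$, with $e_1$ last, and then all the other solutions.

Put $b=\sum_jp(P_j)$, $K=3k+1$, $c=2^{-n-2k}$ and $\bar\mu=1/(2n(1+2k))$. Let $W(\varepsilon)$ be the set of fitted $p$ with

$$\mu<\bar\mu,\quad p(e)>\varepsilon/c,\quad p(e_1)>\varepsilon,\quad \min_j p(Q_j)>\varepsilon^k,\quad b<\varepsilon^K .$$

As before, it is relatively open, and nonempty for small $\varepsilon$. We check that, for small $\varepsilon$, it is mapped into $W(\varepsilon^2)$.

We have $p^s(\mathbf0)\ge1/2$ and $p^s(e)\ge2^{-k}p(e)$. So (2) gives

$$p'(e)\ge2^{-n}p^s(e)^2>\varepsilon^2/c,\qquad p'(e_1)\ge2^{-n}p^s(e)>\varepsilon .$$

Since $e_1$ is last in $Y$, every $y\in Y$ satisfies $p^s(y)\ge\varepsilon^{k-1}p(y)$. Family marginals are preserved, so

$$p'(Q_j)\ge\varepsilon^{k-1}(p(Q_j)-b)>\varepsilon^{2k}.$$

Next, $p(z)\le(b/\varepsilon^k)^3\le\varepsilon^{2K+1}$. As $k>2$, we obtain $b'\le3(b^k+kp(z))<\varepsilon^{2K}$.

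Finally, $p(e)\le\mu^2$ by (4), and $p(z)\le\varepsilon^2<\mu^2$. Therefore $\mu'\le n(1+2k)\mu^2\le\mu/2$. This proves both the invariance and the superlinear convergence. ∎

For superlinear runs on chordal networks with $k\ge2$, the guaranteed neighborhood thus consists of the connected sets that meet at most two maximal cliques. On a star with at least three leaves, it contains only the flips of single leaves. It is strictly smaller than the Hamming neighborhood, whereas the neighborhood of [7] contains more than half of the search space.

## 6. Number and size of the basins. Case study: chordal networks

In this section, $G$ is chordal and $k\ge2$ is an integer.

A *pattern* is an assignment to a family $F_i$, and its *context* is its restriction to $Pa_i$. Given $h$ distinct patterns, let $v(y)$ be the number of them that $y$ matches, and let $Y=\{y:v(y)=0\}$. Let $b$ be the sum of the probabilities of the patterns, and let $d$ be the least probability of one of their contexts. Define

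$$\omega=Cb/d^{k+1},\qquad C=h(1+kh^{k+1}).$$

**Lemma 3.** *Suppose that every solution with $1\le v(y)\le k$ is worse than every solution in $Y$. If $p$ is fitted and $\omega<1$, then $\omega'\le\omega^k$. In particular, $b_t\to0$.*

**Proof.** The solutions with $1\le v\le k$ lie in a bottom segment of the ranking that is disjoint from $Y$. Their selected probability is therefore at most $b^k$.

Sampling the variables in order shows that any $k+1$ given patterns are all matched with probability at most $(b/d)^{k+1}$. This is at most $b^k$, since $\omega<1$. Hence $p^s(v\ge1)\le(1+kh^{k+1})b^k$.

Family marginals are preserved, so $b'\le Cb^k$ and $d'\ge d^k$. Thus $\omega'\le C^2b^k/d^{k(k+1)}\le\omega^k$. ∎

### 6.1. Analysis of random functions

A *$w$-tree* is a network in which the first $w$ nodes form a clique, and every later parent set is a clique of size $w$. The $1$-trees are the trees.

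**Theorem 4.** *Fix $w\ge1$ and $k\ge2$. Let $G$ be a $w$-tree on $n$ nodes, and choose the ranking uniformly at random. With probability tending to one as $n\to\infty$, the number of attractors is at least*

$$2^{n-1}\big/(2^wn^k)^{2^w}.$$

*The expected number of local optima is at most $2^{n-n/(w+1)}$ if $w\ge2$. It is at most $2^{n-l}$ if $G$ is a tree with $l$ leaves and $n\ge3$.*

**Proof.** Fix $x$. For each $i>w$, take as patterns all the assignments to $F_i$ at odd Hamming distance from $x_{F_i}$. A solution is determined by its first $w$ bits and by the set of families on which it matches a pattern, and both can be chosen freely. So $|Y|=2^w$, and the set $N_x=\{y:v(y)\le k\}$ has size $N\le2^wn^k$.

The projection of $Y$ onto every clique of size $w$ is a bijection. This is clear for $\{1,\dots,w\}$. If it holds for $Pa_i$, then $Y$ projects onto all the assignments to $F_i$ at even distance from $x_{F_i}$, so it holds for every $w$-subset of $F_i$. In particular, every context is matched by a member of $Y$.

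Let $E_x$ be the event that $Y$ occupies the first $2^w$ places within $N_x$, with $x$ first. Its probability is at least $N^{-2^w}$. On this event, Lemma 3 applies. Moreover, all the solutions better than $x$ lie outside $Y$, so $\mu'\le n\mu^k+nkb$.

Choose $\bar\mu\in(0,1)$ with $n\bar\mu^{k-1}\le1/2$. The conditions $\mu<\bar\mu$ and $\omega<\bar\mu/(2nk)$ then define an invariant, relatively open set of fitted distributions, on which $\mu_t\to0$.

This set is nonempty. Let each of the first $w$ bits differ from $x$ independently with probability $\bar\mu/(2n)$, and let the conditional probabilities of the patterns tend to zero. Then $b\to0$, while $d$ stays bounded away from zero. So $x$ is an attractor on $E_x$.

Generate the ranking from independent uniform values. The sets $N_x$ are translates of one another, so each meets at most $N^2$ of them. The number of events $E_x$ that occur therefore has mean at least $2^nN^{-2^w}$, and variance at most $N^2$ times its mean. Chebyshev's inequality proves the first assertion.

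If $G$ has $\nu$ nonempty connected sets, the expected number of local optima is $2^n/(1+\nu)$. In a tree, every set containing all the internal nodes is connected, so $\nu\ge2^l$. A $w$-tree is $(w+1)$-colorable, so it has an independent set of size at least $n/(w+1)$. If $w\ge2$, deleting any subset of this set leaves a single source, because it removes at most one node from each clique. Hence $\nu\ge2^{n/(w+1)}$. ∎

For example, a star with $k=2$ has at most two local optima on average. Yet almost every function has at least $2^n/(8n^4)$ attractors.

### 6.2. Analysis based on basins of attraction

The open sets constructed so far may be very small. In [7], the difficulty of a function is measured by the proportion of uniformly drawn initial vectors that reach the optimum. The next result shows that an unstable attractor can take almost all of them.

Let $k=2$, and write a solution as $(c;y_1,\dots,y_r)$ with $r=n-1\ge3$. The star has center $c$. Rank the solutions, from best to worst, as follows:

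1. $z=(1;0,\dots,0)$;
2. $x=(0;0,\dots,0)$;
3. the set $U=\{c=1,\ y_1=y_2=y_3=1\}$;
4. the remaining solutions with $c=0$;
5. the remaining solutions with $c=1$.

Group 4 is ordered lexicographically with $0$ preferred. Groups 3 and 5 are ordered lexicographically with $1$ preferred.

In the star, any two solutions with different values of $c$ are neighbors, so $z$ is the only local optimum. For the univariate model, $(1;1,\dots,1)$ is another local optimum.

**Theorem 5.** *For this function and all large $n$, there is a set of initial vectors that contains the uniform distribution, has relative volume $1-o(1)$, and has the following property. From every vector in the set, the univariate EDA converges to the optimum $z$, and the star EDA converges to $x$.*

**Proof.** *Reduction to four variables.* Consider positive initial vectors such that

- every solution has probability at most $1/n$;
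- every event $\{c=a,\ y_j=a'\}$ has probability at least $1/5$;
- each marginal probability of $(c,y_1,y_2,y_3)$ is within $1/n$ of $1/16$.

The uniform distribution qualifies for large $n$. For a uniformly drawn vector, the probability of a fixed event has variance at most $2^{-n}$, and a fixed entry exceeds $1/n$ with probability $(1-1/n)^{2^n-1}$. By Chebyshev's inequality and a union bound, these vectors have relative volume $1-o(1)$.

By (3), at each fixed time $t\ge1$, the parameters of either model are bounded away from $0$ and $1$, uniformly in $n$. So $p_t(x)+p_t(z)\to0$ as $n\to\infty$, for each fixed $t\geq0$.

Let $f^\circ$ be the ranking obtained by returning $x$ to the top of group 4 and $z$ to the bottom of group 5. A tournament has the same winner under both rankings unless it contains $x$ or $z$. The ranking $f^\circ$ refines the following ranking of the first four bits:

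$$1111,\quad 0000,0001,\dots,0111,\quad 1110,1101,\dots,1000 .$$

By continuity, at each fixed time the marginal of these bits tends to the corresponding term of the four-variable run from the uniform distribution. The convergence is uniform over our initial vectors. We call that run the *short run*, and write $\eta=p(c=1)$.

*The star.* Suppose that, in a half $\{c=a\}$, moving any leaf towards a target solution $y^*$ always improves the rank. Let $\alpha_j$ be the conditional probability that leaf $j$ differs from $y^*$, and put $T=\prod_j(1-\alpha_j)$. Let $\Gamma$ be $p(y^*)$ plus the probability of the solutions ranked strictly between $y^*$ and the rest of its half.

The weight $p^s(y)/p(y)=2R(y)+p(y)$ is larger for better solutions and is at most $2$. The weight of $y^*$ exceeds that of the rest of its half by at least $\Gamma$. Pair the solutions that differ only in leaf $j$. This shows that the mean weight of the half exceeds its mean weight given that leaf $j$ differs from $y^*$ by at least $T\Gamma$. Hence

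$$\alpha_j'\le\alpha_j(1-T\Gamma/2). \tag{8}$$

In the short run, apply (8) to $c=1$ and $y^*=1111$. Here $\Gamma=\eta T+1-\eta\ge T$, so $T$ increases to $1$. Also, $\eta'\ge\eta T(2-\eta T)\ge1.35\,\eta$ whenever $T\ge0.9$ and $\eta\le1/2$. So $\eta>1/2$ infinitely often.

Take the three patterns $(c=1,y_j=0)$, $j\le3$. They have $d=\eta$ and $b\to0$, so $\omega<1$ at some fixed time $t_0\geq1$ of the short run. For large $n$, the same is true of the full run. Lemma 3 applies to the full run, because $Y=U\cup\{c=0\}$ and $v(z)=3$. Thus $b_t\to0$, and in particular $p_t(z)\to0$.

Now apply (8) to the full run, with $c=0$ and $y^*=x$. We have $\Gamma=(1-\eta)T+p(U)\ge T-b$. Since $T$ is positive and nondecreasing and $b\to0$, it follows that $T\to1$. Consequently,

$$p'(x)\ge T'p^s(x)=T'p(x)\big(2-p(x)-2p(z)\big)=(1-o(1))\,p(x)(2-p(x)),$$

where $o(1)$ refers to $t\to\infty$. As $p_t(x)>0$, this forces $p_t(x)\to1$.

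*The univariate model.* Put $m_j=p(y_j=1)$, $Z=\prod_j(1-m_j)$ and $\Lambda=m_1m_2m_3$. Each marginal $m$ is updated by $m'=m+m(1-m)g$. Here $g$ is the probability of winning minus the probability of losing, for a sample with that bit set to $1$ against an independent sample with that bit set to $0$.

For the center and the leaves, respectively, we have

$$g_c=2Z-1+2\Lambda(1-Z),\qquad g_j\le1-2Z, \tag{9}$$

$$g_j\le(2\eta-1)\prod_{i<j}\big(m_i^2+(1-m_i)^2\big)+2\eta(1-\eta)\frac{\Lambda}{m_j}\,\mathbf 1_{\{j\le3\}}. \tag{10}$$

The bound in (9) holds because the second sample wins whenever all its leaves are $0$. The right-hand side of (10) is the exact value under $f^\circ$. Its two terms come from pairs in the same half and pairs in different halves. Promoting $x$ and $z$ can only help the sample with $y_j=0$.

The short run obeys (10) with equality, and has $g_c=2\Lambda-1$. Table 1 gives its first terms.

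**Table 1.** The short run of the univariate EDA, to three decimals.

| $t$ | $\eta$ | $m_1$ | $m_2$ | $m_3$ |
|---|---|---|---|---|
| 1 | 0.313 | 0.531 | 0.531 | 0.531 |
| 2 | 0.162 | 0.468 | 0.515 | 0.538 |
| 3 | 0.061 | 0.319 | 0.447 | 0.512 |

One more step gives $\eta\approx0.012$ and $m_1\approx0.134$. So, for large $n$, the full run has $\eta<1/50$ and $m_1<1/3$ at time $4$.

If $Z>1/2$ at some time $t\geq4$, then (9) shows that every $m_j$ decreases to $0$ and that $\eta$ increases to $1$. The run then converges to $z$.

Suppose instead that $Z\le1/2$ at all times $t\ge4$. Then $g_c\le\Lambda\le m_1$, so $\eta'\le\eta(1+m_1)$. As long as $\eta\le1/8$, (10) gives $g_1\le-1/2$, and hence $m_1'\le2m_1/3$. The successive values of $m_1$ thus sum to at most $1$. By induction, $\eta\le\exp(1)/50<1/8$ at all times $t\ge4$.

It follows that $m_1\to0$, and (10) eventually gives $g_j\le-2^{-j}$ for every $j$. So $Z\to1$, a contradiction. ∎

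The complete network also solves this function, since it has $1-p_t(z)=(1-p_0(z))^{2^t}$. Thus, as arcs are added, the relative size of the basin of the optimum goes from $1-o(1)$ to $o(1)$ and then to $1$. This happens although adding arcs to form the star removes every local optimum other than the global one.

## 7. Conclusions

For EDAs with infinite populations, a fixed Bayesian network and tournament selection, stability and attraction are governed by two different parameters of a move. The number of sources determines stability and recovers the neighborhood system of [7]. The width determines whether an improving move can be ignored forever. When the limit is the second best solution, the threshold on the width is exactly the tournament size. For superlinear runs on chordal networks with $k\ge2$, it is exactly two if all ranks are allowed. Overlaps between cliques remove local optima, but they also increase the width, and in this way they can create new attractors.

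Two matters are left open. Below the second rank, Lemma 2 allows convergence that is not superlinear. Such runs satisfy Theorem 1(a), but we have not determined whether they can form a set of positive measure, and Theorem 3 does not cover them. In addition, our constructions involve probabilities that decay doubly exponentially, and we make no claim about the corresponding behavior with finite populations.
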